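\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\pref}{\succcurlyeq}
\newcommand{\rd}{\mathit{RD}}
\newcommand{\sd}{\mathit{SD}}

\title{A Six-Profile Proof of the Brandl--Brandt--Suksompong Theorem on Extending Random Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brandl, Brandt, and Suksompong showed that, for at least four agents and four alternatives, no anonymous and neutral extension of random dictatorship to weak preferences is both efficient and weakly strategyproof with respect to stochastic dominance. We prove this theorem with six preference profiles and no case distinctions, treating all these numbers of agents and alternatives at once.
\end{abstract}

\noindent\textbf{JEL Classification Codes:} D71, D82

\section{Introduction}

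Randomization offers a way around the Gibbard--Satterthwaite theorem. When preferences are strict, selecting the favorite alternative of a uniformly drawn agent is fair, efficient, and strategyproof. This rule, \emph{random dictatorship} ($\rd$), was characterized by \citet{Gib77}. It does not say what to do when an agent has several favorites, and \citet{BBS16} proved that there is no satisfactory answer. With at least four agents and four alternatives, every anonymous and neutral extension of $\rd$ to weak preferences fails efficiency or weak strategyproofness, both understood in terms of stochastic dominance ($\sd$). Their proof propagates numerical bounds on probabilities through thirteen profiles and contains a nested argument by contradiction.

The theorem has since been obtained from stronger results. \citet{BBEG18} removed the assumption that the rule extends $\rd$, using a computer-generated proof with 47 profiles. \citet{BL25} gave a simpler proof of that result, which can easily be verified by hand. \citet[Corollary~4]{Bra27} also removed neutrality and weakened anonymity. He furthermore rules out extensions of $\rd$ without any symmetry assumption, by combining a duality between nominating and decisive coalitions with a bound on the number of nominators (his Lemma~2 and Proposition~2).

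We give a short direct proof of the original theorem; we do not reprove the stronger ones. The proof follows a single path of six profiles. It uses efficiency at the first profile, anonymity and neutrality at the first two, agreement with $\rd$ at the last, and strategyproofness once for each of the five steps. Until the last profile, it only records which alternatives have probability zero. No reduction to four agents and four alternatives is needed.\footnote{The reduction in the arXiv version of \citet{BBS16} adds completely indifferent agents. Since $\rd$ is undefined for the resulting profiles, it is not evident that the induced four-agent rule still extends $\rd$. The theorem itself is not in doubt, as it follows from \citet{BBEG18}.}

Our first two profiles are adapted from an argument of \citet{BBPS21} for dichotomous preferences, which continues work by \citet{BMS05} and \citet{Dud15}. That argument shows that, with five agents and four alternatives, no anonymous, neutral, efficient, and strategyproof rule guarantees every agent a positive probability of an approved alternative. The fifth agent makes a certain improvement strict, and four agents do not suffice on the dichotomous domain \citep{Dud15}. We observe that giving two agents a third indifference class does the work of the fifth agent while preserving both symmetries that the argument needs. The resulting outcome then conflicts with $\rd$.

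The other close precedent is \citet[Section~4.1]{Bra27}. He uses profiles with the same top classes as our first one, also with a third indifference class, and confines an outcome to the intersection of two top classes. In his setting, efficiency excludes one of two alternatives without saying which, and he works with a whole family of such profiles. In our first profile, symmetry excludes both alternatives at once.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ alternatives. Each agent $i$ has a complete and transitive \emph{preference relation} $\pref_i$ on $A$, with strict part $\succ_i$. We specify it by listing its indifference classes from best to worst. Thus $\{b,c\},a,d$ ranks $b$ and $c$ jointly first, then $a$, and then $d$. The first class is the agent's \emph{top class}. A \emph{profile} $R$ consists of one preference relation for each agent.

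A \emph{lottery} is a probability distribution $p$ on $A$. We write $p(X)=\sum_{x\in X}p(x)$ for $X\subseteq A$. A \emph{social decision scheme} (SDS) $f$ assigns a lottery $f(R)$ to every profile $R$. It is an \emph{extension of $\rd$} if, whenever all top classes in $R$ are singletons, $f(R)(x)$ is the fraction of agents with top class $\{x\}$.

An SDS is \emph{anonymous} if reordering the agents never changes the lottery. It is \emph{neutral} if renaming the alternatives in a profile renames them in the same way in the lottery. For an anonymous and neutral SDS $f$, we have the following.
\begin{itemize}
\item[(S)] If exchanging $x$ and $y$ in all preference relations of $R$ merely reorders the agents, then $f(R)(x)=f(R)(y)$.
\end{itemize}
Indeed, if $R'$ is the profile after the exchange, then $f(R)(x)=f(R')(y)$ by neutrality and $f(R')=f(R)$ by anonymity.

\section{Efficiency and Strategyproofness}

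Agents compare lotteries by \emph{stochastic dominance}: $q\pref_i^{\sd}p$ means that
\[
q(\{y: y\pref_i x\})\ \ge\ p(\{y: y\pref_i x\})\qquad\text{for all }x\in A,
\]
and $q\succ_i^{\sd}p$ means that, in addition, one of these inequalities is strict. In particular, moving a positive amount of probability from $x$ to $y$ is a weak improvement for agent $i$ if $y\pref_i x$, and a strict one if $y\succ_i x$.

An SDS $f$ is \emph{$\sd$-efficient} if there are no profile $R$ and lottery $q$ such that $q\pref_i^{\sd}f(R)$ for every agent $i$ and $q\succ_i^{\sd}f(R)$ for at least one. It is \emph{$\sd$-strategyproof} if no agent $i$ can turn a profile $R$ into a profile $R'$ with $f(R')\succ_i^{\sd}f(R)$ by changing only his own report, where $\pref_i$ is his relation in $R$. This is the weak notion of strategyproofness, which permits deviations to incomparable lotteries.

Under an $\sd$-strategyproof SDS $f$, an agent who can secure his top class by some report also secures it by telling the truth. This observation is standard; see, e.g., \citet[Lemma~1]{Bra27}.
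\begin{itemize}
\item[(T)] Let $R$ and $R'$ differ only in the report of agent $i$, and let $T$ be his top class in $R$. If $f(R')(T)=1$, then $f(R)(T)=1$.
\end{itemize}
To see this, note that every set $\{y:y\pref_i x\}$ contains $T$ and hence has probability one under $f(R')$. Since $T$ is itself such a set, $f(R)(T)<1$ would give $f(R')\succ_i^{\sd}f(R)$.

\section{The Result}

The plan is to force an alternative $a$ to be chosen with certainty although agent~1 prefers $b$. This remains so when all other agents rank $a$ uniquely first, at which point $\rd$ lets agent~1 move some probability to $b$.

\begin{theorem}[\citealp{BBS16}]\label{thm:main}
Let $m\ge4$ and $n\ge4$. No extension of $\rd$ to all profiles of weak preferences satisfies anonymity, neutrality, $\sd$-efficiency, and $\sd$-strategyproofness.
\end{theorem}

\begin{proof}
Suppose that $f$ is such an extension, and fix distinct alternatives $a,b,c,d$. In all profiles below, agents $5,\dots,n$ (if any) report $a,\{b,c,d\}$, and every agent puts the remaining alternatives (if any) into one additional class at the bottom. We write $p^k=f(R^k)$ and start with the profile
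\[
R^1\qquad 1\colon \{b,c\},a,d\qquad 2\colon \{b,d\},a,c\qquad 3\colon \{a,c\},\{b,d\}\qquad 4\colon \{a,d\},\{b,c\}.
\]
Exchanging $c$ and $d$ swaps agents 1 and 2 as well as agents 3 and 4. By (S), $c$ and $d$ have the same probability $\varepsilon$ in $p^1$. Let $q$ arise from $p^1$ by removing $\varepsilon$ from each of $c$ and $d$ and adding $\varepsilon$ to each of $a$ and $b$. For agents 1 and 4, view this as moving probability from $c$ to $b$ and from $d$ to $a$. For all other agents, view it as moving probability from $c$ to $a$ and from $d$ to $b$. Thus every agent weakly $\sd$-prefers $q$ to $p^1$, and agent~1 does so strictly if $\varepsilon>0$. Efficiency therefore gives $\varepsilon=0$. It also excludes the alternatives outside $\{a,b,c,d\}$, which everyone ranks below $a$. Hence $p^1(\{a,b\})=1$.

Now change the report of agent 2 to obtain
\[
R^2\qquad 1\colon \{b,c\},a,d\qquad 2\colon \{a,b\},\{c,d\}\qquad 3\colon \{a,c\},\{b,d\}\qquad 4\colon \{a,d\},\{b,c\}.
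\]
His top class is now $\{a,b\}$, so $p^2(\{a,b\})=1$ by (T). Exchanging $b$ and $c$ swaps agents 2 and 3 and fixes all others, so $p^2(b)=p^2(c)=0$ by (S). Hence $p^2(a)=1$.

Next, let agents 2, 3, and 4 switch to $a,\{b,c,d\}$, one at a time. This yields $R^3$, $R^4$, and
\[
R^5\qquad 1\colon \{b,c\},a,d\qquad 2,\dots,n\colon a,\{b,c,d\}.
\]
By (T), alternative $a$ keeps probability one at each switch. Hence $p^5(a)=1$.

Finally, change the report of agent 1 to obtain
\[
R^6\qquad 1\colon b,\{a,c,d\}\qquad 2,\dots,n\colon a,\{b,c,d\}.
\]
Since $f$ extends $\rd$, we have $p^6(a)=1-1/n$ and $p^6(b)=1/n$. In $R^5$, agent~1 strictly prefers $b$ to $a$, so he strictly $\sd$-prefers $p^6$ to $p^5$. He can therefore manipulate at $R^5$, a contradiction.
\end{proof}

Theorem~\ref{thm:main} remains true if $f$ is only required to agree with $\rd$ on profiles of strict preferences. Starting from $R^2$, let all of the agents $2,\dots,n$ switch, one at a time, to a strict ranking of $A$ with $a$ first. By (T), alternative $a$ keeps probability one. Agent~1 then manipulates as before by reporting a strict ranking with $b$ first.

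\begin{thebibliography}{8}

\bibitem[Bogomolnaia et~al.(2005)]{BMS05}
A.~Bogomolnaia, H.~Moulin, and R.~Stong.
Collective choice under dichotomous preferences.
\emph{Journal of Economic Theory}, 122(2):165--184, 2005.

\bibitem[Brandl et~al.(2016)]{BBS16}
F.~Brandl, F.~Brandt, and W.~Suksompong.
The impossibility of extending random dictatorship to weak preferences.
\emph{Economics Letters}, 141:44--47, 2016. arXiv:1510.07424.

\bibitem[Brandl et~al.(2018)]{BBEG18}
F.~Brandl, F.~Brandt, M.~Eberl, and C.~Geist.
Proving the incompatibility of efficiency and strategyproofness via SMT solving.
\emph{Journal of the ACM}, 65(2), 2018. arXiv:1604.05692.

\bibitem[Brandl et~al.(2021)]{BBPS21}
F.~Brandl, F.~Brandt, D.~Peters, and C.~Stricker.
Distribution rules under dichotomous preferences: Two out of three ain't bad.
In \emph{Proceedings of the 22nd ACM Conference on Economics and Computation}, 2021.

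\bibitem[Brandt(2027)]{Bra27}
F.~Brandt.
The power of small coalitions in efficient and strategyproof social choice.
arXiv:2612.47219, 2027.

\bibitem[Brandt and Lederer(2025)]{BL25}
F.~Brandt and P.~Lederer.
Weak strategyproofness in randomized social choice.
In \emph{Proceedings of the 39th AAAI Conference on Artificial Intelligence}, 2025. arXiv:2412.11977.

\bibitem[Duddy(2015)]{Dud15}
C.~Duddy.
Fair sharing under dichotomous preferences.
\emph{Mathematical Social Sciences}, 73:1--5, 2015.

\bibitem[Gibbard(1977)]{Gib77}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45(3):665--681, 1977.

\end{thebibliography}

\end{document}
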